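\documentclass[final]{siamltex}
\usepackage{amsmath,amssymb}

\newtheorem{algorithm}{Algorithm}
\def\remark{\medskip\noindent{\sc Remark:\hspace{0.5em}}}
\def\QED{\hfill$\Box$\medskip}
\def\eps{\varepsilon}
\def\Tsp{{\boldsymbol T}}
\def\PM{{\boldsymbol P}_{\!M}}
\def\Kp{{\cal K}_{\rm per}}
\def\Kc{{\cal K}_{\cos}}
\def\Co{{\sf C}}
\def\So{{\sf S}}
\def\Ro{{\sf R}}
\def\re{\operatorname{Re}}
\def\im{\operatorname{Im}}
\def\mean#1{\langle #1\rangle}

\begin{document}

\title{\bf Optimal weights for scattered data approximation with periodic
and Neumann boundary conditions}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Least squares approximation of scattered data on $[0,1]$ by cosine polynomials
of degree $M$ leads to a Toeplitz+Hankel matrix that depends on freely chosen
weights. We ask what condition number the best nonnegative weights can guarantee
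if all that is known about the sampling set is a bound $\delta$ on its gaps. For
$1/2\le\delta M<1$ we construct weights with condition number at most
$\tan^2(\pi\delta M/2)$. With periodic boundary conditions and the same highest
frequency, this is the exact worst case for every $M$. Neumann boundary
conditions do slightly better: if $\delta M\in(1/2,1)$ is fixed and
$M\to\infty$, their worst case is given by the same formula with $M$ replaced by
$M-(1+o(1))\frac{1}{2\pi}\log M$. The results carry over to two-dimensional data
collected along parallel lines. An example shows that the customary Voronoi
weights do not attain the bound.
\end{abstract}

\section{Introduction}\label{s:intro}

Suppose that a function on $[0,1]$ is known only through its values $s_j$ at
irregularly placed points $x_1<\dots<x_r$. To avoid the artifacts of a periodic
model, Grishin and Strohmer~\cite{GS03} fit the data with a cosine polynomial
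$p(x)=c_0/\sqrt2+\sum_{k=1}^Mc_k\cos(\pi kx)$, which amounts to imposing Neumann
boundary conditions. The coefficients minimize $\sum_jw_j|p(x_j)-s_j|^2$. The
matrix $A$ of the normal equations is a scaled Toeplitz+Hankel matrix, and its
condition number $\kappa(A)$ controls both the stability of the fit and the
speed of the conjugate gradient method.

The weights $w_j$ are left to the user, and one choice is analyzed
in~\cite{GS03}. Put $x_0=-x_1$ and $x_{r+1}=2-x_r$, and assume that
$x_{j+1}-x_j\le\delta<1/M$ for $0\le j\le r$. Then the Voronoi weights
$w_j=(x_{j+1}-x_{j-1})/2$ give
\begin{equation}\label{old}
\kappa(A)\le\frac{(1+\delta M)^2}{(1-\delta M)^2}.
\end{equation}
The same estimate had been found by Gr\"ochenig for bandlimited functions and
for periodic boundary conditions~\cite{Gro92,Gro93,FGS95}. For bandlimited
functions with Voronoi weights, Gagnaire~\cite{Gag26} has recently improved both
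of the underlying frame bounds.

Other weights have also been considered. Strohmer~\cite[Section~3]{Str00}
minimized the condition number numerically for individual periodic sampling
sets, and pointed out that this problem has no analytic solution in general.
Wind-Andersen~\cite{Win26} compares optimized weights with Voronoi weights, to
first order, for perturbed grids. If the weights form an exact quadrature rule
of degree $2M$, then $A$ is a multiple of the identity. Kircheis and
Potts~\cite{KP23} use such rules without a sign constraint. Positive rules exist
on sufficiently dense sets, cf.~\cite{MNW01}, and necessary density conditions
can be found in~\cite{Kun26}. We are concerned with the range $1/2<\delta M<1$,
where a positive rule need not exist although the problem is still stable.

This leaves several questions, which to our knowledge have not been studied.
What takes the place of~\eqref{old} when the weights are chosen as well as
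possible? How can such weights be found? The bound~\eqref{old} does not
distinguish between periodic and Neumann boundary conditions; does the true
answer?

Let $\Kc$ be the largest condition number that a sampling set with gaps at most
$\delta$ can force on a user who chooses optimal nonnegative weights. Let $\Kp$
be the same quantity for the exponentials $e^{\pi ikx}$, $|k|\le M$, sampled
over a full period. We prove that
\begin{equation}\label{new1}
\Kc\le\Kp=\tan^2\frac{\pi\delta M}{2}
\qquad\text{for all $M\ge1$ and $\tfrac12\le\delta M<1$},
\end{equation}
and that, for fixed $\delta M\in(\frac12,1)$ and $M\to\infty$,
\begin{equation}\label{new2}
\Kc=\tan^2\Big(\frac{\pi\delta}{2}\Big(M-\frac{1+o(1)}{2\pi}\log M\Big)\Big).
\end{equation}
At $\delta M=3/4$, for instance, the guarantee drops from $49$ in~\eqref{old} to
$5.83$. By~\eqref{new2}, no smaller function of $\delta M$ is a valid bound for
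cosine polynomials, whatever the weights. The same formula says that in
worst-case conditioning Neumann boundary conditions are worth
$\frac1{2\pi}\log M$ polynomial degrees.

The plan is as follows. Section~\ref{s:two} constructs the weights and
proves~\eqref{new1}. Section~\ref{s:three} contains the proof of~\eqref{new2}.
Section~\ref{s:four} treats two-dimensional sampling sets that lie on parallel
lines, and Section~\ref{s:five} makes the comparison with Voronoi weights.

\medskip
Several ingredients have classical models. Lemma~\ref{l:factor} is a variant of
the Fej\'er--Riesz factorization, and positive quadrature rules are obtained by
duality as in~\cite{MNW01}. The resulting rule, which settles the endpoint
$\delta M=1/2$, is only a tool here and we claim no priority for it. Splitting a
shift into its even and odd parts is familiar from Kadec's
$1/4$-theorem~\cite{Kad64}. The functions in Section~\ref{ss:lower} imitate
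Zolotarev's approximations of the sign function, in the unimodular form studied
by Gawlik and Nakatsukasa~\cite{GN20}.

\section{Nonuniform sampling, shifted quadrature, and optimal weights}
\label{s:two}

From now on we multiply the variable by $\pi$, so that the gap bound becomes
$h=\pi\delta$. Let $\Tsp_M$ be the space of real $2\pi$-periodic trigonometric
polynomials of degree at most $M$, and let $\PM$ be its subspace of cosine
polynomials. We write
\[
\mean f=\frac1{2\pi}\int_0^{2\pi}f(x)\,dx,\qquad \|f\|^2=\mean{|f|^2},\qquad
\hat f(k)=\mean{fe^{-ikx}}.
\]
The same notation is used for vector-valued polynomials, with $|\cdot|$ the
Euclidean norm. The product $a\cdot b=\sum a_ib_i$ involves no complex
conjugation.

A {\em periodic sampling set} has the form $\{x_1,\dots,x_r\}+2\pi{\mathbb Z}$.
The gaps of a finite set $X\subset[0,\pi]$ are by definition those of its
symmetric extension $\pm X+2\pi{\mathbb Z}$, in agreement with the introduction.
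For weights $w_j\ge0$, not all zero, let $A(w)$ be the matrix of the form
$\sum_jw_jf(x_j)^2$ in an orthonormal basis of $\Tsp_M$ or of $\PM$. In the
first case $A(w)$ is unitarily equivalent to the usual Toeplitz matrix. In the
second it is twice the matrix of~\cite{GS03}. We define
\[
\Kp(M,h)\quad\text{and}\quad\Kc(M,h)\qquad\text{as}\qquad
\sup_X\ \min_{w}\ \kappa(A(w))
\]
in the respective cases, where $X$ runs through the sampling sets with gaps at
most $h$, and $\kappa=\infty$ for singular matrices. Requiring strictly positive
weights would only turn the minimum into an infimum.

For $\pi/2\le Mh<\pi$ we use the abbreviations
\begin{equation}\label{param}
\theta=Mh,\qquad h_0=\frac{\pi}{2M},\qquad t=\frac{h-h_0}{2},\qquad
\tau=Mt=\frac\theta2-\frac\pi4,
\end{equation}
\[
\eta=\sin2\tau=-\cos\theta,\qquad K_0=\frac{1+\eta}{1-\eta}=\tan^2\frac\theta2 .
\]
The idea is to replace each sampling point by the two virtual points $x_j\pm t$,
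to find an exact quadrature rule on the virtual points, and to return the
weights to the points they came from.

\begin{theorem}\label{th:main}
Let $M\ge1$ and $\pi/2\le Mh<\pi$.\\
(i) For every periodic sampling set with gaps at most $h$ there are numbers
$\nu_{j,s}\ge0$ such that
\begin{equation}\label{quad}
\sum_{j=1}^r\sum_{s=\pm1}\nu_{j,s}\,P(x_j-st)=\mean P
\qquad\text{for all }P\in\Tsp_{2M}.
\end{equation}
(ii) For any such numbers the weights $w_j=\nu_{j,1}+\nu_{j,-1}$ satisfy
\begin{equation}\label{frame}
(1-\eta)\|f\|^2\le\sum_{j=1}^rw_jf(x_j)^2\le(1+\eta)\|f\|^2
\qquad\text{for all }f\in\Tsp_M.
\end{equation}
(iii) We have $\Kp(M,h)=K_0$ and $(1-\eta)^{-1}\le\Kc(M,h)\le K_0$.
\end{theorem}

The proof rests on a factorization. Its second property will not be needed
until Section~\ref{s:three}.

\begin{lemma}\label{l:factor}
Let $P\in\Tsp_{2M}$ be positive on a periodic sampling set $Y$ with gaps at most
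$h_0$. Then there is a vector-valued polynomial $q$ with components in $\Tsp_M$
such that\\
(a) $P(x)=q(x+h_0/2)\cdot q(x-h_0/2)$, and consequently
\begin{equation}\label{meanP}
\mean P=\sum_{|k|\le M}\cos(kh_0)\,|\hat q(k)|^2\ge0;
\end{equation}
(b) every closed interval of length $\pi/M$ contains a point $x$ with
$q(x)\cdot q(x+\pi/M)\ge0$.
\end{lemma}

{\it Proof.}
The nonreal zeros of $P$ come in pairs $c\pm iy$, and such a pair gives the
factor $\cosh y-\cos(x-c)$. Between two neighboring points of $Y$ the number of
real zeros, counted with multiplicity, is even. We group them into pairs
$c\pm y$ with $0\le y\le h_0/2$, and such a pair gives the factor
$\cos y-\cos(x-c)$. All these factors are positive on $Y$, so $P$ is a positive
multiple of their product. Adding constant factors if the degree is less than
$2M$, we obtain
\[
P(x)=\prod_{j=1}^{2M}\big(a_j\cos(h_0/2)-b_j\cos(x-c_j)\big),
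\qquad a_j\ge b_j\ge0 .
\]
Let $q=q_1\otimes\dots\otimes q_{2M}$, where
\[
q_j(x)=\Big(\sqrt{a_j-b_j}\,\cos\frac{x-c_j}2,\
\sqrt{a_j+b_j}\,\sin\frac{x-c_j}2\Big).
\]
The components of $q$ lie in $\Tsp_M$, and for every $\xi$
\begin{equation}\label{prod}
q(x+\xi/2)\cdot q(x-\xi/2)
=\prod_{j=1}^{2M}\big(a_j\cos(\xi/2)-b_j\cos(x-c_j)\big).
\end{equation}
Taking $\xi=h_0$ and using Parseval's identity gives (a). For $\xi=\pi/M$, no
factor in~\eqref{prod} is negative on a whole closed interval of length $\xi$.
Hence, if the product is negative somewhere in such an interval, one of the
factors vanishes in that interval. This gives (b).
\QED

{\it Proof of Theorem~\ref{th:main}.}
(i) In the sequence $\dots,x_j-t,\,x_j+t,\,x_{j+1}-t,\dots$ every upward step is
at most $\max(2t,h-2t)=h_0$. So the set $Y$ of virtual points has gaps at most
$h_0$. If $P\in\Tsp_{2M}$ is nonnegative on $Y$, we apply
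Lemma~\ref{l:factor} to $P$ plus a small positive constant and find
$\mean P\ge0$. By Farkas' lemma the functional $P\mapsto\mean P$ is a
nonnegative combination of the evaluations at the points of $Y$.

(ii) Define
\[
\Co f(y)=\frac{f(y+t)+f(y-t)}2,\qquad \So f(y)=\frac{f(y+t)-f(y-t)}2 .
\]
These operators multiply $\hat f(k)$ by $\cos kt$ and $i\sin kt$. If
$\|f\|=1$, then $\|\Co f\|=\cos\alpha$ and $\|\So f\|=\sin\alpha$ for some
$0\le\alpha\le\tau<\pi/4$. Regard $\nu$ as a probability measure on the pairs
$(y,s)=(x_j-st,s)$. Since $f(x_j)=\Co f(y)+s\,\So f(y)$, formula~\eqref{quad}
applied to $(\Co f)^2$ and $(\So f)^2$ gives
\[
\Big|\sum_jw_jf(x_j)^2-1\Big|=2\Big|\int s\,\Co f\,\So f\,d\nu\Big|
\le2\|\Co f\|\,\|\So f\|=\sin2\alpha\le\eta .
\]

(iii) Part (ii) shows that $\Kp\le K_0$. For cosine polynomials we apply it to
the symmetric extension and add the weights of $x_j$ and $-x_j$, which gives
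$\Kc\le K_0$. For the lower bounds take the symmetric set
$\{(\pi j\pm\theta/2)/M:j\in{\mathbb Z}\}$, whose gaps are $h$ and
$\pi/M-h\le h$. On this set the squares of the unit vectors $\sqrt2\cos Mx$,
$1$ and $\sqrt2\sin Mx$ have the constant values $1-\eta$, $1$ and $1+\eta$.
These are therefore Rayleigh quotients of $A(w)$ whenever $\sum w_j=1$. The
first two vectors belong to $\PM$.
\QED

\remark
Outside the range of the theorem there is nothing left to determine. For
$Mh<\pi/2$ both quantities equal $1$, by monotonicity in $h$. For $Mh\ge\pi$
both are infinite, as the zeros of $\cos Mx$ show.
\medskip

For cosine polynomials it suffices to impose~\eqref{quad} on even $P$, because
symmetrizing $\nu$ then takes care of the odd ones. This leads to the following
procedure.

\begin{algorithm}[Weights for cosine approximation]\label{alg}
\rm\mbox{}\\
{\bf Input:} Points $x_1,\dots,x_r\in[0,\pi]$ with gaps at most $h$, and a
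degree $M$ with $\pi/2\le Mh<\pi$.\\
{\bf Step 1:} With $t$ from~\eqref{param}, use linear programming to find a
nonnegative solution of
\[
\sum_{j=1}^r\sum_{s=\pm1}\nu_{j,s}\cos k(x_j-st)=
\begin{cases}1,&k=0,\\0,&k=1,\dots,2M.\end{cases}
\]
{\bf Step 2:} Set $w_j=\nu_{j,1}+\nu_{j,-1}$.\\
{\bf Output:} Weights with $\kappa(A(w))\le\tan^2(Mh/2)$.
\end{algorithm}

\remark
The fast solver of~\cite{GS03} works unchanged with these weights. The
convergence factor $(\sqrt\kappa-1)/(\sqrt\kappa+1)$ of conjugate gradients is
then at most $\tan\tau$, whereas~\eqref{old} gives $\delta M$. Step~1 is needed
only once for a given sampling set and degree, but we do not claim that it is as
cheap as the solver. Nor need its output be optimal for an individual set.

\section{The gain from Neumann boundary conditions}\label{s:three}

The lower bound for $\Kp$ used both $\cos Mx$ and $\sin Mx$, and the second of
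these is not in $\PM$. The next theorem measures what it costs to imitate this
pair by two even functions.

\begin{theorem}\label{th:log}
Fix $\theta\in(\pi/2,\pi)$, let $h=\theta/M$, and define $L_M\in[0,M)$ by
\[
\Kc(M,h)=\tan^2\frac{h(M-L_M)}2 .
\]
Then $L_M/\log M\to1/(2\pi)$ as $M\to\infty$.
\end{theorem}

Throughout this section $M$ is large, and implied constants may depend on
$\theta$. We begin with a dual description of the optimal condition number.

\begin{lemma}\label{l:dual}
Let $X\subset[0,\pi]$ be finite and $K>0$. Then $\kappa(A(w))>K$ for all $w$ if
and only if there are vector-valued $u,v$ with components in $\PM$ such that
$\|u\|=\|v\|=1$ and $|u|^2>K|v|^2$ on $X$.
\end{lemma}

{\it Proof.}
We have $\lambda_{\max}(A)-K\lambda_{\min}(A)=\max\operatorname{tr}(A(U-KV))$,
where $U,V$ run through the positive semidefinite matrices of trace one. Let $w$
run through the simplex $\sum w_j=1$. By compactness and the minimax theorem,
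this maximum is positive for every $w$ if and only if one pair $U,V$ makes the
trace positive at every vertex of the simplex. The eigenvectors of $U$ and $V$,
multiplied by the square roots of the eigenvalues, are the coefficient vectors
of the components of $u$ and $v$. Conversely, $u$ and $v$ define such matrices.
\QED

Nearly extremal polynomials will turn out to have their frequencies close to
$\pm M$, so we separate the oscillation from the envelope. For $f$ with
components in $\Tsp_M$ put
\[
f^\#(z)=\sum_{k=0}^{M-1}f^\#_kz^k,\quad f_k^\#=\sqrt2\,\hat f(k-M),\qquad
\tilde f(x)=\sqrt2\,e^{-iMx}f^\#(e^{ix}),
\]
\[
d(f)=\sum_{|k|\le M}\Big(1-\frac{|k|}M\Big)|\hat f(k)|^2
=|\hat f(0)|^2+\sum_k\frac kM|f_k^\#|^2 .
\]
Then $f=\hat f(0)+\re\tilde f$ and $\|f^\#\|^2=\|f\|^2-|\hat f(0)|^2$, where
norms of analytic functions are taken on the unit circle. If $f$ is even, then
$f^\#$ has real coefficients. The function
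\[
e_f(x)=\max_{|\xi|\le2\pi/M}
\big|f(x+\xi)-\re\big(e^{-iM\xi}\tilde f(x)\big)\big|
\]
is at most
$|\hat f(0)|+\sqrt2\int_{|\xi|\le2\pi/M}|(f^\#)'(e^{i(x+\xi)})|\,d\xi$. Since
$(k/M)^2\le k/M$, Minkowski's inequality yields
\begin{equation}\label{narrow}
\|e_f\|^2=O(d(f)).
\end{equation}

The next lemma sharpens~\eqref{meanP} when the envelope is small inside the unit
disc.

\begin{lemma}\label{l:slack}
Fix $c>0$ and $0<\rho<1$, and put $\ell=c\log M$. Let $q$ have components in
$\Tsp_M$, norm $\|q\|=1$, and property (b) of Lemma~\ref{l:factor}. If
$|q^\#\cdot q^\#|\le\rho^{2\ell}$ on the circle $|z|=\rho$, then
\[
\sigma:=\sum_{|k|\le M}\cos(kh_0)|\hat q(k)|^2\ge(1-o(1))\,h_0\ell ,
\]
uniformly in $q$.
\end{lemma}

{\it Proof.}
We may assume that $\sigma\le h_0\ell$. Write $g=q^\#$, $Q=g\cdot g$ and
$J(y)=\mean{|Q(e^{-y+ix})|}$. Since $\cos kh_0\ge1-|k|/M$, we have
$d(q)\le\sigma$.

We first show that there is little cancellation in $Q$ on the unit circle. Given
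$x$, choose $\xi\in[0,\pi/M]$ with $q(x+\xi)\cdot q(x+\xi+\pi/M)\ge0$, and put
$a=e^{-iM\xi}\tilde q(x)$. These two values of $q$ lie within $e_q(x)$ of
$\re a$ and $-\re a$, and their difference is no longer than their sum. Hence
$|\re a|\le2e_q(x)$. From $|a\cdot a|\ge|a|^2-2|\re a|^2$ we get
$|Q|\ge|g|^2-4e_q^2$, and by~\eqref{narrow}
\begin{equation}\label{J0}
1\ge\|g\|^2\ge J(0)\ge1-O(\sigma).
\end{equation}
Choose $\Theta$ on the unit circle with $|\Theta|=1$ and $\Theta Q=|Q|$. Then
$\|\Theta g-\bar g\|^2=2\|g\|^2-2J(0)=O(\sigma)$.

Now let $y=M^{-1/4}$ and $D(z)=g(z)-g(e^{-y}z)$, so that $\|D\|\le1$. We find
\begin{align*}
J(y)&\ge\re\mean{\Theta\,(g-D)\cdot(g-D)}
\ge J(0)-2\re\mean{\bar g\cdot D}-\|D\|^2-O(\sqrt\sigma)\\
&=J(0)-\sum_k\phi(ky)|g_k|^2-O(\sqrt\sigma),
\end{align*}
where $\phi(x)=2(1-e^{-x})+(1-e^{-x})^2$. The inequality
$-\log(1-b)\ge b+b^2/2$ for $0\le b<1$ shows that $\phi(x)\le\min(2x,3)$.
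Because $h_0/y\to0$, it follows that
$\phi(ky)\le(2+o(1))\,y\sin(kh_0)/h_0$ uniformly for $0\le k\le M$. Moreover
$\sum_k\sin(kh_0)|g_k|^2\le\sigma$ and $\sqrt\sigma=o(y)$. With~\eqref{J0} we
obtain
\[
1-J(y)\le(2+o(1))\,y\sigma/h_0+o(y).
\]
On the other hand, $\log J$ is convex by Hardy's convexity theorem~\cite{Dur70}.
From $J(0)\le1$ and $J(\log(1/\rho))\le\rho^{2\ell}$ we conclude that
$J(y)\le e^{-2\ell y}=1-(2-o(1))\ell y$. The two estimates together prove the
lemma.
\QED

\subsection{The upper bound for the condition number}\label{ss:upper}

We prove that $\liminf L_M/\log M\ge1/(2\pi)$. Fix $0<c'<c<1/(2\pi)$ and put
\[
\ell=c\log M,\qquad K=\tan^2\frac{h(M-c'\log M)}2,\qquad
\eps=(1+\eta)-K(1-\eta).
\]
Let $B=(1+K_0)\cos2\tau=2\tan(\theta/2)>2$. The derivative of
$\tan^2(\theta/2)$ is $B/(1-\eta)$, so
\begin{equation}\label{epsas}
\eps=(1-\eta)(K_0-K)=(1+o(1))\,Bh\,c'\log M .
\end{equation}
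Suppose that $\Kc(M,h)>K$ for infinitely many $M$. For each of them
Lemma~\ref{l:dual} provides a symmetric periodic set $X$ with gaps at most $h$
and even $u,v$ of norm one with $|u|^2>K|v|^2$ on $X$. We will deduce that
$\eps\ge(1-o(1))Bh\ell$, which contradicts~\eqref{epsas}.

\medskip\noindent{\bf Step 1: Splitting $\eps$ into three nonnegative terms.}
Define $P\in\Tsp_{2M}$ by
\begin{equation}\label{Pdef}
\begin{split}
P={}&(1+\tan\tau)|\Co u|^2+(1+\cot\tau)|\So u|^2\\
&-K\big[(1-\tan\tau)|\Co v|^2+(1-\cot\tau)|\So v|^2\big],
\end{split}
\end{equation}
and let $\Ro_s=\sqrt{\tan\tau}\,\Co-s\sqrt{\cot\tau}\,\So$. Expanding the
squares shows that for $s=\pm1$
\begin{equation}\label{Pid}
P(y)=\big(|u|^2-K|v|^2\big)(y+st)+|\Ro_su(y)|^2+K|\Ro_{-s}v(y)|^2 .
\end{equation}
Thus $P>0$ on $(X-t)\cup(X+t)$. Let $q$ be the polynomial given by
Lemma~\ref{l:factor}; in particular $\mean P\ge0$. We have
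$\tan\tau\cos^2kt+\cot\tau\sin^2kt=\eta-\mu(k)$, where
\[
\mu(k)=2\cot2\tau\,(\sin^2\tau-\sin^2kt)
=2\cot2\tau\,\sin(\tau-kt)\sin(\tau+kt).
\]
Taking the mean in~\eqref{Pdef} therefore gives
\begin{equation}\label{split}
\eps=\mean P+\sum_k\mu(k)|\hat u(k)|^2+K\sum_k\mu(k)|\hat v(k)|^2 .
\end{equation}
For $|k|\le M$ the number $\mu(k)$ decreases with $|k|$ and is at least a
positive constant times $1-|k|/M$. Hence
\begin{equation}\label{small}
\mean P\le\eps,\qquad d(u)+d(v)=O(\eps).
\end{equation}

\noindent{\bf Step 2: Consequences of near equality.}
Let $\nu$ be the measure on pairs $(y,s)$ from Theorem~\ref{th:main}. In this
step $\approx$ means equality up to $O(\sqrt\eps)$, in $L^2(\nu)$ for
expressions linear in $u,v$ and in $L^1(\nu)$ for quadratic ones. Linear
relations may be multiplied, by the Cauchy--Schwarz inequality. Functions
without an argument are evaluated at $y$.

By~\eqref{quad}, a polynomial of degree at most $M$ has the same norm in
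$L^2(\nu)$ as in $L^2$. So~\eqref{narrow} and~\eqref{small} give
$f\approx\re\tilde f$ and
\begin{equation}\label{CS}
\Co f(y+\xi)\approx\cos\tau\,\re(e^{-iM\xi}\tilde f),\qquad
\So f(y+\xi)\approx\sin\tau\,\im(e^{-iM\xi}\tilde f)
\end{equation}
for $f\in\{u,v\}$ and $\xi\in\{0,h_0/2\}$. The three terms in~\eqref{Pid} are
nonnegative on the support of $\nu$, and their integrals add up to
$\mean P\le\eps$. The last two show that $\Ro_su\approx0$ and
$\Ro_{-s}v\approx0$. In view of~\eqref{CS} this means
\[
\tilde u\approx(1+is)u,\qquad\tilde v\approx(1-is)v .
\]
It follows that $u(y+st)\approx(\cos\tau+\sin\tau)u$ and
$v(y+st)\approx(\cos\tau-\sin\tau)v$. The first term in~\eqref{Pid} now gives
$(1+\eta)|u|^2\approx K(1-\eta)|v|^2$, that is, $|u|^2\approx|v|^2$. Therefore
\begin{equation}\label{lock}
|\tilde u|^2\approx|\tilde v|^2,\qquad
\tilde u\cdot\tilde u\approx2is|u|^2\approx-\tilde v\cdot\tilde v .
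\end{equation}

We draw two conclusions. First, inserting~\eqref{CS} with $\xi=h_0/2$
into~\eqref{Pdef} yields
\begin{align*}
2P(y+h_0/2)&\approx(1+\eta)|\tilde u|^2-K(1-\eta)|\tilde v|^2
+\cos2\tau\,\im(\tilde u\cdot\tilde u-K\tilde v\cdot\tilde v)\\
&\approx2sB|u|^2 .
\end{align*}
Since $P(y+h_0/2)=q(y+h_0)\cdot q(y)$, we obtain
\begin{equation}\label{qnorm}
\|q\|^2\ge\int|P(y+h_0/2)|\,d\nu=B-o(1).
\end{equation}
Second, the polynomial $\Phi=u^\#\cdot u^\#+v^\#\cdot v^\#$ has degree less than
$2M$. By~\eqref{quad} its coefficients are
$\int\Phi(e^{iy})e^{-iky}d\nu$, $0\le k<2M$, and by~\eqref{lock} they are all
$O(\sqrt\eps)$.

\medskip\noindent{\bf Step 3: The boundary conditions.}
As $u$ and $v$ are even, $u^\#$ and $v^\#$ are real on the real axis. Thus
$H=|u^\#|^2+|v^\#|^2$ coincides with $\Phi$ there, and
\[
|1-z^2|\,H(z)=O(\sqrt\eps)\qquad\text{for }-1\le z\le1 .
\]
The function $\log(|1-z^2|H)$ is subharmonic. In the upper half disc it is
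therefore at most the integral of its boundary values against harmonic
measure~\cite{Ran95}. The harmonic measure of the diameter at $z$ is
$1-\frac2\pi\arg\frac{1+z}{1-z}$, which for $|z|=\rho$ is at least
\[
\omega(\rho)=1-\frac4\pi\arctan\rho .
\]
On the semicircle, harmonic measure is dominated by the Poisson kernel of the
disc, and $\log(|1-z^2|H)\le2H$ with $\mean H\le2$. So the semicircle
contributes at most $4(1+\rho)/(1-\rho)$. The lower half disc is treated alike,
and we get $H=O_\rho(\eps^{\omega(\rho)/2})$ on $|z|=\rho$.

As $\rho\to1$ we have $\omega(\rho)/(4\log(1/\rho))\to1/(2\pi)$. Fix $\rho$ so
that this quotient exceeds $c$. Since $\eps=O(\log M/M)$, we conclude that
\begin{equation}\label{Hsmall}
\max_{|z|=\rho}H(z)=o(\rho^{2\ell}),\qquad 1/M=o(\rho^{2\ell}).
\end{equation}

\noindent{\bf Step 4: Estimating the three terms.}
Parseval's identity on $|z|=\rho$ and~\eqref{Hsmall} give
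$\sum_{k<\ell}(|u_k^\#|^2+|v_k^\#|^2)=o(1)$. Thus all but $o(1)$ of the energy
of $u$ and $v$ lies at frequencies $|k|\le M-\ell$. There
$\mu(k)\ge\mu(M-\ell)=(1+o(1))\,2t\ell\cos2\tau$. So the last two terms
in~\eqref{split} add up to at least $(1-o(1))\,2tB\ell$.

It remains to estimate $\mean P$. If $f$ has degree at most $M$ and
$|\xi|\le\pi/M$, then $e^{iMx}f(x+\xi)$ is a polynomial in $z=e^{ix}$, whose
value on $|z|=\rho$ is
\[
e^{-iM\xi}\sum_{k=0}^{2M}\hat f(k-M)e^{ik\xi}z^k
=\frac{e^{-iM\xi}}{\sqrt2}f^\#(z)+O_\rho(\|f\|/M).
\]
Multiply both~\eqref{Pdef} and the factorization of $P$ by $e^{2iMx}$, and
compare the resulting polynomials on $|z|=\rho$. This gives
\[
|q^\#\cdot q^\#|\le O(H)+O_\rho\big((1+\|q\|^2)/M\big).
\]
By~\eqref{qnorm} and~\eqref{Hsmall}, Lemma~\ref{l:slack} applies to $q/\|q\|$.
Together with~\eqref{meanP} and~\eqref{qnorm} it shows that
$\mean P\ge(1-o(1))\,h_0B\ell$. Since $2t+h_0=h$, identity~\eqref{split} yields
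$\eps\ge(1-o(1))Bh\ell$, which is the desired contradiction.

\subsection{Nearly extremal sampling sets}\label{ss:lower}

We now prove that $\limsup L_M/\log M\le1/(2\pi)$. Fix an even integer $m\ge4$
and put
\[
\lambda=\frac{\log M}{2\pi},\qquad\beta=e^{-\pi\lambda}=M^{-1/2},\qquad
\vartheta=h(M-m-\lambda).
\]
Dependence of constants on $m$ is indicated by a subscript.

\medskip\noindent{\bf Step 1: Two cosine polynomials.}
For $|z|<1$ let $\zeta=\log\frac{1+z}{1-z}$ and
\[
a=2\beta^{1/2}\cos\lambda\zeta-2\beta^{5/2}\cos3\lambda\zeta,\qquad
b=2\beta^{1/2}\sin\lambda\zeta+2\beta^{5/2}\sin3\lambda\zeta .
\]
These functions have real Taylor coefficients. They are uniformly bounded,
because $|\im\zeta|<\pi/2$ implies $|\beta^{1/2}e^{\pm i\lambda\zeta}|\le1$. At
$z=e^{ix}$ with $0<x<\pi$ we have $\zeta=\log\cot(x/2)+i\pi/2$. With
\[
\varphi(x)=\lambda\log\tan(x/2),\qquad\gamma(x)=2\beta\sin2\varphi(x)
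\]
this gives $\beta^{1/2}e^{-i\lambda\zeta}=e^{i\varphi}$ and
$\beta^{1/2}e^{i\lambda\zeta}=\beta e^{-i\varphi}$, and hence
\begin{equation}\label{ab}
\begin{split}
a&=e^{i\varphi}(1-i\gamma)+O(\beta^4)=e^{i(\varphi-\gamma)}+O(1/M),\\
b&=ie^{i\varphi}(1+i\gamma)+O(\beta^4)=ie^{i(\varphi+\gamma)}+O(1/M).
\end{split}
\end{equation}
The terms with $3\lambda\zeta$ serve to remove the error of order $\beta$ from
the moduli, leaving it only in the phases.

Let $F=\big(\frac{1-z^2}{2i}\big)^ma$ and $G=\big(\frac{1-z^2}{2i}\big)^mb$. On
the unit circle the prefactor equals $e^{imx}\sin^mx$. For $j\le3$ the $j$th
derivatives of $a$ and $b$ are $O(\lambda^j|1-z^2|^{-j})$. So $F'''$ and $G'''$
are $O_m(\lambda^3)$ in the disc, and the Taylor coefficients $F_k,G_k$, which
are real, are $O_m(\lambda^3k^{-3})$. Define $u,v\in\PM$ by
\[
v(x)=\sum_{k=0}^{M-1}F_k\cos(M-k)x,\qquad u(x)=\sum_{k=0}^{M-1}G_k\cos(M-k)x .
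\]
They differ from $\re(e^{-iMx}F)$ and $\re(e^{-iMx}G)$ by
$O_m(\lambda^3M^{-2})$. With $\psi(x)=(M-m)x-\varphi(x)$ we obtain
from~\eqref{ab}, uniformly on $(0,\pi)$,
\begin{equation}\label{uv}
v=\sin^mx\,\cos(\psi+\gamma)+O_m(1/M),\qquad
u=\sin^mx\,\sin(\psi-\gamma)+O_m(1/M).
\end{equation}
Let $I_m=\mean{\sin^{2m}x}$ and $p(x)=\sin^{m-2}x\cos x\in\PM$. Parseval's
identity for $F$ and $G$, and the recursion $I_k=(1-\frac1{2k})I_{k-1}$, give
\begin{equation}\label{norms}
\|u\|^2,\ \|v\|^2=\tfrac12I_m+O_m(1/M),\qquad
\|p\|^2=I_{m-2}-I_{m-1}=O(I_m/m).
\end{equation}

\noindent{\bf Step 2: The sampling set.}
Put $\Psi=(1+\cos\vartheta)u^2-(1-\cos\vartheta)v^2$. We claim that, for a
suitable constant $c_m$, the closed symmetric set
\[
Z=\{x:\ \Psi(x)+\lambda h\,p(x)^2+c_m/M\ge0\}
\]
meets every closed interval $I$ of length $h$.

If $|\sin x|\le M^{-1/2}$ at some point of $I$, then $\Psi=O_m(1/M)$ at that
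point by~\eqref{uv}, and we are done. Otherwise we may assume by symmetry that
$I\subset(0,\pi)$, and $\sin x$ varies on $I$ by at most a factor of two. Let
$\gamma_0$ be any value of $\gamma$ on $I$. Then
$\gamma-\gamma_0=O(\beta\lambda h/\sin x)$ on $I$, so~\eqref{uv} remains true
there with $\gamma_0$ in place of $\gamma$. Now
\begin{gather*}
(1+\cos\vartheta)\sin^2(\psi-\gamma_0)-(1-\cos\vartheta)\cos^2(\psi+\gamma_0)
=\cos\vartheta-R\cos(2\psi-\psi_0),\\
\text{where}\quad Re^{i\psi_0}=\cos2\gamma_0+i\cos\vartheta\sin2\gamma_0
\quad\text{and}\quad R=1+O(1/M).
\end{gather*}
Thus $\Psi=\sin^{2m}x\,(\cos\vartheta-\cos(2\psi-\psi_0))+O_m(1/M)$ on $I$.
Since $\varphi'=\lambda/\sin x$, the increment of $\psi$ over $I$ is
\[
\vartheta_I=\vartheta-\lambda\int_I\Big(\frac1{\sin y}-1\Big)dy=\theta-o(1).
\]
So $2\psi-\psi_0$ covers a closed interval of length $2\vartheta_I$, with
$0<\vartheta_I<\pi$. At some $x\in I$ we therefore have
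$\cos(2\psi-\psi_0)\le\cos\vartheta_I\le\cos\vartheta+(\vartheta-\vartheta_I)$.
At this point
\[
\vartheta-\vartheta_I=\lambda h\Big(\frac1{\sin x}-1\Big)
+O\Big(\frac{\lambda h^2}{\sin^2x}\Big),\qquad
\sin^{2m}x\,\Big(\frac1{\sin x}-1\Big)\le p(x)^2 .
\]
Hence $\Psi(x)\ge-\lambda h\,p(x)^2-O_m(1/M)$, which proves the claim.

The complementary intervals of $Z$ thus have length at most $h$. Start with
$x_1=\min(Z\cap[0,\pi])$, let $x_{j+1}$ be the largest point of $Z\cap[0,\pi]$
not exceeding $x_j+h$, and stop at $\max(Z\cap[0,\pi])$. Each step advances, and
$x_{j+2}>x_j+h$. We obtain a finite set $X\subset Z\cap[0,\pi]$ with gaps at
most $h$.

\medskip\noindent{\bf Step 3: The condition number.}
Sum the inequality defining $Z$ over $X$ with arbitrary weights. Since
$u,v,p$ and $1$ all belong to $\PM$, it follows with~\eqref{norms} that
\begin{align*}
\kappa(A(w))&\ge\frac{(1-\cos\vartheta)\|v\|^2}
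{(1+\cos\vartheta)\|u\|^2+\lambda h\|p\|^2+c_m/M}\\
&\ge\tan^2\frac\vartheta2-O\Big(\frac{\lambda}{mM}\Big)-O_m\Big(\frac1M\Big).
\end{align*}
As $\tan^2(\theta/2)$ has a positive derivative, this means that
$L_M\le\lambda+O(\lambda/m)+O_m(1)$. Letting first $M$ and then $m$ tend to
infinity completes the proof of Theorem~\ref{th:log}.
\QED

\section{Two-dimensional data on parallel lines}\label{s:four}

Geophysical surveys often record their data along parallel lines. The lines are
unevenly spaced, and the positions of the measurements change from one line to
the next. We model this by points $(x_i,y_{ij})\in[0,\pi]^2$, where $\{x_i\}$
has gaps at most $h_x$ and, for each $i$, the set $\{y_{ij}\}_j$ has gaps at
most $h_y$. The approximation space is
${\boldsymbol P}_{\!M_x}\otimes{\boldsymbol P}_{\!M_y}$. We form $A(w)$ in the
tensor product of the orthonormal bases, which differs by a diagonal scaling
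from the two-dimensional basis of~\cite{GS03}.

\begin{theorem}\label{th:2d}
Let $M_xh_x<\pi$ and $M_yh_y<\pi$. The supremum of $\min_w\kappa(A(w))$ over all
sampling sets of the above form equals
\[
\Kc(M_x,h_x)\,\Kc(M_y,h_y).
\]
\end{theorem}

{\it Proof.}
Call the two factors $K_x$ and $K_y$. Choose weights $w_i$ on $\{x_i\}$ for
which the one-dimensional matrix has its spectrum in $[1,K_x]$. On the $i$th
line choose weights $w_{ij}$ with spectrum in $[1,K_y]$. Summing first over $j$
and then over $i$ gives
\[
\|f\|^2\le\sum_{i,j}w_iw_{ij}f(x_i,y_{ij})^2\le K_xK_y\|f\|^2 .
\]
Conversely, let $0<K<K_x$ and $0<K'<K_y$. By Lemma~\ref{l:dual} there are
admissible sets $X,X'$ and polynomials of norm one with $|u|^2>K|v|^2$ on $X$
and $|u'|^2>K'|v'|^2$ on $X'$. Then
$|u\otimes u'|^2>KK'|v\otimes v'|^2$ on $X\times X'$. So
$\kappa(A(w))>KK'$ for all weights on this grid, whether or not they have
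product form.
\QED

\remark
Theorems~\ref{th:main} and~\ref{th:log} apply to each factor, and the argument
can be iterated in higher dimensions. For sets without a line structure our
method gives no result, since Lemma~\ref{l:factor} depends on factoring a
polynomial in one variable. We leave the exact worst case for such sets open.

\section{Comparison with Voronoi weights: An example}\label{s:five}

One may wonder whether a sharper analysis of the Voronoi weights could also lead
to~\eqref{new1}. The following periodic example shows that it cannot. Sample the
set $\{x:|\cos Mx|\le\cos(\theta/2)\}$ more and more finely, always including
its boundary points. The gaps are at most $h$. The Voronoi weights converge to
Lebesgue measure on this set plus a mass $h/2$ at each boundary point. After
normalization, the integral of $\cos2Mx$ with respect to this measure is
$-\eta_V$, where
\[
\eta_V=\frac{\sin\theta-\theta\cos\theta}{\pi}
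=\eta+\frac{\sin\theta+(\pi-\theta)\cos\theta}{\pi}>\eta .
\]
Testing with $\cos Mx$ and $\sin Mx$ shows that the limiting condition number is
at least $(1+\eta_V)/(1-\eta_V)>K_0$. Cosine polynomials give the same value as
$M\to\infty$. To see this, put gaps of length $h$ at the multiples of
$\pi/(M-1)$ and test with $\cos x\cos(M-1)x$ and $\sin x\sin(M-1)x$. The table
lists some values of the three closed formulas.

\begin{center}
\begin{tabular}{l|cccc}
$\delta M$ & $1/2$ & $2/3$ & $3/4$ & $9/10$\\ \hline
Upper bound~\eqref{old} for Voronoi weights & 9 & 25 & 49 & 361\\
Voronoi weights in the example & 1.93 & 4.12 & 7.18 & 42.8\\
Guarantee of Algorithm~\ref{alg} & 1 & 3 & 5.83 & 39.9
\end{tabular}
\end{center}

\medskip
Every valid estimate for Voronoi weights in terms of $\delta M$ lies on or above
the middle row, and hence strictly above the bound of Theorem~\ref{th:main}. The
example does not determine the worst case for Voronoi weights. On a particular
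sampling set they may well be close to optimal, as they were in the experiments
of~\cite{Str00}.

\end{document}
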